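\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Mmed}{M_{\mathrm{med}}}
\newcommand{\Mref}{M_{\mathrm{ref}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\JS}{JS}

\title{\Large\bf Strengthening an Instrument at Most Doubles Efficiency: Optimal Tests, Safe Designs, and the Reach of the Exclusion Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matched studies often strengthen a continuous instrumental variable (IV) by pairing subjects whose doses are far apart and discarding the others. Following Heng, Zhang, Han, Lorch and Small, such designs are compared through the number of pairs times the squared compliance rate. That rule was proved for the Wilcoxon and sign tests, for vanishing effects, and for compliance independent of the outcome. We solve the comparison problem over all randomization tests and all pairings of doses, for vanishing and for fixed effects, with no independence between compliance and the outcome. First, we find the smallest sample size that any randomization test requires, and attain it with one exact test. Second, we show that when each design is analyzed by its best test, no strengthened design is more than twice as efficient as pairing that ignores the doses. The constant is sharp for both Pitman and Bahadur efficiency. We also find the sharp bounds on the relative efficiency of any two designs. Third, we classify the designs that never lose efficiency. None discards subjects or uses a hard dose caliper, and the strongest pairs subjects at random across the median dose. Finally, we remove the factorization and smoothness conditions from the exclusion principle of Heng et al.\ and determine the designs to which it applies. The median split is an exception: in it, the $\Gamma$ sensitivity model can hold exactly.
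\end{abstract}

\section{Introduction}

\subsection{Strengthened instruments in matched studies}

An instrument encourages a subject to take a treatment and has no other effect on the outcome. When the encouragement comes in continuous doses, the investigator can choose which doses to compare. Near/far matching \citep{baiocchi2010} pairs subjects with similar covariates and very different doses, and usually leaves part of the sample unmatched. The standard example concerns delivery of premature infants at high-level neonatal intensive care units, with excess travel time as the IV. In the analysis of \citet{heng2019}, matching on covariates alone gave 95,945 pairs and a compliance rate of 0.21. A strengthened design gave 47,936 pairs and a compliance rate of 0.42. Which design is better, and how much better could any design be?

\subsection{What is known about strength and sample size}

Theorem 1 of \citet{heng2019} states that IVs with compliance rates $\iota_1$ and $\iota_2$ need numbers of pairs in the asymptotic ratio $\iota_2^2/\iota_1^2$; see also \citet{heng2023}. We call this the \emph{square law}. It is proved for the Wilcoxon and sign tests under local alternatives, with compliance independent of the response under control. Their Theorem 5 treats the same two tests when the compliance classes differ by location shifts. The square law has since been used to motivate and compare matched designs \citep{zhang2023,chen2024}.

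Other work also compares specified tests or designs. \citet{small2008} study design sensitivity, and \citet{ertefaie2018} study the trade-off between strength and sample size through Bahadur efficiency. \citet{heng2024} extend both measures to sign-score tests with general doses. Weighting by dose is considered by \citet{rosenbaum1997} and, as a way to strengthen an IV, by \citet{lehmann2017}. For unmatched samples, there is a local efficiency theory for instruments independent of the error \citep{hansen2010,poirier2017}. To our knowledge, no earlier result optimizes over both the randomization test and the pairing of doses.

A second result of \citet{heng2019}, their exclusion principle, concerns invalid IVs. For a class of smooth, factorized dose densities, it says that a biased within-pair assignment probability must depend on the two doses. \citet[Theorem 3.1]{heng2024} prove, under similar conditions, that a common bound $\Gamma$ cannot be valid and sharp for all pairs of doses.

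\subsection{Strengthening gains at most a factor of two, and it can lose}

A comparison under one fixed test mixes two things: the information in a design, and the ability of that test to use it. We separate them, and obtain four results.

First, Theorem~\ref{thm:best} gives the trade-off between strength and sample size for the best randomization test. Proposition~\ref{prop:rank} gives it for signed rank tests with general scores, and contains Theorems 1 and 5 of \citet{heng2019}. Second, Theorem~\ref{thm:two} shows that strengthening can at most halve the required sample size, at any effect size, and Theorem~\ref{thm:range} gives the best and worst case for any two designs. Third, Theorem~\ref{thm:safe} finds all designs that are never less efficient than the unstrengthened one. Fourth, Theorem~\ref{thm:exclusion} extends the exclusion principle and identifies its exceptions. All proofs are in the Supplementary Material.

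\section{Review: continuous IVs and randomization tests in matched pairs}
\label{sec:review}

\subsection{Potential outcomes and IV assumptions}

A subject has covariates $X\in\mathbb{R}^d$ and a dose $Z$. We record the dose as its percentile given $X$, with larger values more encouraging, so that $Z$ is uniform on $(0,1)$ given $X$. Discrete IVs are included by breaking ties at random. The treatment taken at dose $z$ is $D(z)\in\{0,1\}$. It is nondecreasing in $z$, so there are no defiers \citep{angrist1996}. As in \citet{small2008} and \citet{heng2019}, effects are proportional:
\[
R(z)=\beta D(z)+\epsilon .
\]
We observe $X$, $Z$, $D=D(Z)$ and $R=R(Z)$. Until Section~\ref{sec:gamma} the IV is valid, meaning that $Z$ is independent of $(X,\epsilon,D(\cdot))$.

A \emph{population} is any law of $(X,\epsilon,D(\cdot))$ under which $\epsilon$ has a density $f_x$ given $X=x$. The dependence between $D(\cdot)$ and $\epsilon$ is unrestricted. Put
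\[
m_{x,z}(e)=f_x(e)\,P\{D(z)=1\mid X=x,\epsilon=e\},\qquad \mu(z)=P\{D(z)=1\}.
\]
A pair with doses $z,z'$ has compliance rate $|\mu(z)-\mu(z')|$. The population is \emph{regular} if $\sqrt{m_{x,z}}$ is absolutely continuous and $\E\int\{(\sqrt{m_{X,Z}})'(e)\}^2de<\infty$. This is finite Fisher information, and we need it only for vanishing effects.

We test $H_0:\beta=\beta_0$ against $\beta=\beta_0+\delta$, $\delta>0$. The adjusted response $W=R-\beta_0D=\epsilon+\delta D$ has, given $(X,Z)=(x,z)$, the density
\begin{equation}\label{eq:density}
f^\delta_{x,z}(w)=f_x(w)-m_{x,z}(w)+m_{x,z}(w-\delta).
\end{equation}

\subsection{Designs}

We describe a design by how often it pairs each dose with each other dose.

\begin{Definition}[A design]\label{def:design}
A design is a nonzero symmetric measure $M$ on $(0,1)^2$, with no mass on the diagonal, whose marginal has a density $r\le1$. Its total mass $q$ is the fraction of subjects retained. From $N$ subjects it yields $I=\lfloor qN/2\rfloor$ independent pairs. In each pair the subjects share a value of $X$, their $(\epsilon_j,D_j(\cdot))$, $j=1,2$, are independent draws given $X$, and the doses $(Z_1,Z_2)$ are drawn from $M/q$ independently of these.
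\end{Definition}

Independent and identically distributed pairs are also the setting of the square law. Theorem~\ref{thm:two}(b) treats algorithms that act on an actual sample.

Three examples recur. The \emph{unstrengthened design} $M_0$ is Lebesgue measure: it matches on covariates and ignores the doses. The \emph{reflected design} $\Mref$ is the law of $(Z,1-Z)$: it pairs the highest dose with the lowest, and so on inwards. For a set $S$ of measure $1/2$, the \emph{split design} $M_S$ pairs doses in $S$ at random with doses outside $S$. It has density $1-g_S(z)g_S(z')$, where $g_S=2\one_S-1$. The choice $S=(0,1/2)$ is the \emph{median split} $\Mmed$. The analysis of a split design still uses the exact doses.

\subsection{Randomization tests and required sample sizes}

A test may use all covariates, doses, treatments and outcomes in the pairs, and may be randomized. It is \emph{valid} at level $\alpha$ if the following holds for all fixed covariates, unordered doses, errors $\epsilon_{ij}$ and nondecreasing functions $D_{ij}(\cdot)$: when $\beta=\beta_0$ and independent fair coins allocate the doses within pairs, the test rejects with probability at most $\alpha$.

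For $0<\alpha<\gamma<1$, let $N_M=N_M(\alpha,\gamma,\delta)$ be the least $N$ at which \emph{some} valid test has power at least $\gamma$. That test may be tailored to the population and to $\delta$. Limits of ratios of these sample sizes are Pitman efficiencies when $\delta\to0$ and Bahadur efficiencies when $\alpha\to0$. Write $c_{\alpha,\gamma}=\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(\gamma)\}^2$.

\section{Strength versus sample size beyond the square law}

\subsection{The trade-off for the best test}

For a regular population let $s_{x,z}=-m_{x,z}'/f_x$, with $0/0=0$, and define
\[
\cE(M)=\frac14\int \E\Big[\int\{s_{X,z}(e)-s_{X,z'}(e)\}^2f_X(e)\,de\Big]\,dM(z,z').
\]
The Jensen--Shannon divergence of two densities is $\JS(p_1,p_2)=\int j(p_1,p_2)$, where
\[
j(a,b)=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}.
\]
For any population define
\[
K_x(z,z')=\JS\big(f^\delta_{x,z}\otimes f^\delta_{x,z'},\ f^\delta_{x,z'}\otimes f^\delta_{x,z}\big),\qquad
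\cB_\delta(M)=\frac12\int\E K_X(z,z')\,dM(z,z').
\]

\begin{Theorem}[The optimal trade-off]\label{thm:best}
Let $M$ be a design.
\begin{enumerate}
\item[(a)] If the population is regular and $\cE(M)>0$, then $\delta^2N_M\to c_{\alpha,\gamma}/\cE(M)$ as $\delta\downarrow0$ with $\alpha,\gamma$ fixed.
\item[(b)] If $\cB_\delta(M)>0$, then $N_M/\log(1/\alpha)\to1/\cB_\delta(M)$ as $\alpha\downarrow0$ with $\delta,\gamma$ fixed.
\item[(c)] There is a test, valid at every sample size and constructed without knowledge of the population, $\delta$ or $M$, whose required sample size has the limits in both (a) and (b).
\end{enumerate}
\end{Theorem}

The lower bounds compare the alternative with its symmetrization, an idea that goes back to \citet{lehmann1949}. The point specific to IVs is that the symmetrized law is still a null law without defiers. A test therefore gains nothing further from the treatments or from monotonicity.

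To interpret $\cE(M)$, suppress $x$. For $z>z'$ we have $m_z-m_{z'}=\iota f_C$, where $\iota$ is the compliance rate of the pair and $f_C$ is the error density of its compliers. Thus
\begin{equation}\label{eq:ess}
N\,\cE(M)\ \sim\ \frac I2\times\text{average over pairs of }\Big\{\iota^2\int\frac{(f_C')^2}{f}\Big\}.
\end{equation}
If compliance is independent of $\epsilon$, then $f_C=f$. If in addition all pairs have the same $\iota$, as with a binary IV, then \eqref{eq:ess} is the square law, now for the best test. In general there are two corrections. The mean of $\iota^2$ replaces the square of its mean. Also, it matters who the compliers are, and strengthening changes that.

\subsection{The trade-off for a given signed rank test}

In this subsection the pairs are independent and identically distributed, but the two subjects in a pair need only be exchangeable given the doses. Call the subject with the higher dose subject 1. Let $\iota>0$ be the probability that this subject is a complier. Let $v$ be the density of $\epsilon_1-\epsilon_2$, let $v_C$ be its density given that subject 1 is a complier, and let $V$ be the distribution function of $|\epsilon_1-\epsilon_2|$. Write $v=\sum_\kappa v_\kappa$, where $v_\kappa$ is the subdensity on each of the nine combinations $\kappa$ of compliance classes. With $Y_i=W_{i1}-W_{i2}$, consider the one-sided test based on
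\[
T=\sum_{i=1}^I\sgn(Y_i)\,\varphi\{\mathrm{rank}(|Y_i|)/(I+1)\},\qquad \varphi\in C^1[0,1],\quad \int_0^1\varphi^2=1 .
\]

\begin{Proposition}[Signed rank tests]\label{prop:rank}
Suppose that $v\in L^2$ and, if $\varphi(0)\neq0$, that each $v_\kappa$ is continuous at zero. If
\[
e_\varphi=2\varphi(0)v_C(0)+2\int\varphi'\{V(|y|)\}\,v(y)\,v_C(y)\,dy>0,
\]
then the least number $I_\delta$ of pairs giving power $\gamma$ satisfies $\delta^2I_\delta\to c_{\alpha,\gamma}/(\iota e_\varphi)^2$ as $\delta\downarrow0$.
\end{Proposition}

The square law therefore holds for this test exactly when the two IVs have the same $e_\varphi$. This is so if they have the same $v$ and compliance is independent of the errors, since then $v_C=v$. Constant and linear $\varphi$ give Theorem 1 of \citet{heng2019}. Taking the $v_\kappa$ proportional to translates of one density gives their Theorem 5.

\section{How much can strengthening gain or lose?}

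\subsection{A factor of two}

For $g\in L^2(0,1)$ put
\[
Q_M(g)=\int\{g(z)-g(z')\}^2\,dM(z,z').
\]
The next lemma reduces comparisons of designs to comparisons of these quadratic forms.

\begin{Lemma}\label{lem:hilbert}
For each population and $\delta$ there are functions $g_1,g_2,\ldots\in L^2(0,1)$ such that $\cB_\delta(M)=\sum_kQ_M(g_k)$ for every design $M$. For a regular population, $\cE(M)$ has a representation of the same form.
\end{Lemma}

For $\cE$ this is immediate from the definition. For $\cB_\delta$, it is known that $\JS$ is a squared Hilbert distance between its two arguments \citep{fuglede2004}, but both arguments of $K_x(z,z')$ involve both doses. The lemma says that $K_x(z,z')$ is also a squared distance between a point depending only on $z$ and a point depending only on $z'$.

\begin{Theorem}[Strengthening at most doubles efficiency]\label{thm:two}
\leavevmode
\begin{enumerate}
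\item[(a)] For every design $M$, every population and every $\delta$, we have $\cB_\delta(M)\le2\cB_\delta(M_0)$. If the population is regular, then $\cE(M)\le2\cE(M_0)$. Neither constant can be lowered.
\item[(b)] Let subjects be sampled independently from the population. Allow any algorithm that uses their covariates and doses to form disjoint, exactly matched pairs, followed by any valid test on the pairs. Let $N_*$ be the least sample size at which such a procedure has power $\gamma$. Under the conditions of Theorem~\ref{thm:best}(a) or (b) for $M_0$, and in the corresponding limit,
\[
\limsup N_{M_0}/N_*\le2 .
\]
As $\delta\downarrow0$, this remains true if $N_*$ is minimized over all tests, matched or not, that have level $\alpha$ in every population.
\end{enumerate}
\end{Theorem}

The last assertion is the testing form of the efficiency bound under independence restrictions \citep[cf.][]{poirier2017}. We include its short proof.

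\begin{Example}[The square law can overstate the gain without bound]
Let $D(z)=\one\{z>1-t\}$ with $t<1/2$, and let the errors be normal. Design $M_0$ has average compliance rate $2t(1-t)$. A design that keeps only the subjects with $Z>1-t$, each with a partner below that dose, has $q=2t$ and compliance rate one. The square law credits it with a gain of $1/\{2t(1-t)^2\}$. By \eqref{eq:ess}, the gain for the best test is $1/(1-t)$. At $t=0.05$ these are 11.1 and 1.05. Nearly all of the apparent gain arises because an unweighted test gives full weight to uninformative pairs.
\end{Example}

\subsection{Sharp bounds for any two designs}

For designs $M_1$ and $M_2$, let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $Q_{M_2}(g)/Q_{M_1}(g)$ over $g\in L^2(0,1)$ with $Q_{M_1}(g)>0$.

\begin{Theorem}[Best and worst relative efficiency]\label{thm:range}
Over regular populations with $\cE(M_1)>0$, the ratio $\cE(M_2)/\cE(M_1)$ has infimum $\lambda_-$ and supremum $\lambda_+$. For each fixed $\delta$, the same holds for $\cB_\delta(M_2)/\cB_\delta(M_1)$ over populations with $\cB_\delta(M_1)>0$. These values do not change if we restrict to populations with no covariates, normal errors, and any prescribed continuously differentiable $\mu$ with $\mu'>0$.
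\end{Theorem}

The final sentence means that knowing the compliance rate of every possible pair does not narrow the bounds at all. Table~\ref{tab:designs} compares four designs with $M_0$. The square law ranks highest the design that pairs the top quartile at random with the bottom quartile. For the best test, that design is inferior to the median split even when compliance is independent of $\epsilon$. It can also be arbitrarily worse than $M_0$, as a $g$ supported on the discarded doses shows. So can $\Mref$, as a $g$ with $g(z)=g(1-z)$ shows.

\begin{table}[ht]
\centering
\caption{Exact efficiencies relative to $M_0$. The two middle columns are Pitman efficiencies for linear $\mu$ and compliance independent of $(X,\epsilon)$. The last two columns range over all populations.}
\label{tab:designs}
\begin{tabular}{lccccc}
\toprule
Design & $q$ & Square law & Best test & $\lambda_-$ & $\lambda_+$\\
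\midrule
Unstrengthened & 1 & 1 & 1 & 1 & 1\\
Median split & 1 & $9/4$ & $7/4$ & 1 & 2\\
Reflected & 1 & $9/4$ & 2 & 0 & 2\\
Outer quartiles & $1/2$ & $81/32$ & $55/32$ & 0 & 2\\
\bottomrule
\end{tabular}
\end{table}

\section{Which ways of strengthening are safe?}

A design is chosen before outcomes are seen, so the investigator does not know how compliance is related to them. Call $M$ \emph{safe} if $\cE(M)\ge\cE(M_0)$ in every regular population.

\begin{Theorem}[Safe designs]\label{thm:safe}
\leavevmode
\begin{enumerate}
\item[(a)] The following are equivalent: (i) $M$ is safe; (ii) $\cB_\delta(M)\ge\cB_\delta(M_0)$ for every population and $\delta$; (iii) $M$ has a density of the form
\begin{equation}\label{eq:safe}
1-\sum_k\lambda_ke_k(z)e_k(z'),\qquad \lambda_k\ge0,\quad\sum_k\lambda_k\le1,
\end{equation}
where the $e_k$ are orthonormal in $L^2(0,1)$ and have mean zero.
\item[(b)] A safe design has $q=1$ and gives positive mass to $\{|z-z'|<\Lambda\}$ for every $\Lambda>0$.
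\item[(c)] The median split is safe, and no other design has $\cE(M)\ge\cE(\Mmed)$ in every regular population. If $\mu$ is strictly increasing, the median split maximizes the average compliance rate among designs with $q=1$, and it is the only safe design that does so.
\item[(d)] For every design $M$,
\[
\inf\ \frac{\cE(M)}{\sup_{M'}\cE(M')}\le\frac12,
\]
where the infimum is over regular populations with $\cE(M_0)>0$. Every safe design attains equality.
\end{enumerate}
\end{Theorem}

The proof rests on a trace bound. Safety requires $M_0-M$ to be a positive semidefinite kernel, and $M\ge0$ limits the trace of that kernel to one. The median split puts the whole trace on the contrast between high and low doses. Related spectral arguments describe the robustness of randomized experiments \citep{wu1981,kallus2018,harshaw2024}.

\section{In which designs can the $\Gamma$ model hold exactly?}
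\label{sec:gamma}

Now let an unmeasured confounder $U$ affect the dose. Fix a covariate value and suppress it. Let $\xi(z\mid u)$ be the density of $Z$ given $U=u$. As in the proof of \citet[Theorem 2]{heng2019}, we take it to be positive on a common support, here $(0,1)$. If two matched subjects have confounders $u,u'$ and doses $z>z'$ in some order, the first has the higher dose with probability
\begin{equation}\label{eq:assign}
\frac{\xi(z\mid u)\,\xi(z'\mid u')}{\xi(z\mid u)\,\xi(z'\mid u')+\xi(z'\mid u)\,\xi(z\mid u')}.
\end{equation}
The $\Gamma$ model of \citet{rosenbaum2002} sets this probability equal to $\Gamma^{u}/(\Gamma^{u}+\Gamma^{u'})$, with $u,u'\in[0,1]$. Say that $M$ \emph{admits dose-free bias} if there is a law of $(Z,U)$, with $Z$ uniform and $\xi>0$, such that $Z$ depends on $U$ and yet, for each $u,u'$, expression \eqref{eq:assign} is constant $M$-almost everywhere on $\{z>z'\}$.

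\begin{Theorem}[The exclusion principle for a design]\label{thm:exclusion}
\leavevmode
\begin{enumerate}
\item[(a)] A design $M$ admits dose-free bias if and only if there is a measurable $h:(0,1)\to\mathbb{R}$, not almost everywhere constant, such that $h(z)-h(z')$ is constant $M$-almost everywhere on $\{z>z'\}$.
\item[(b)] A safe design admits dose-free bias if and only if it equals $M_S$ for an interval $S$ of length $1/2$. In these designs, for every $\Gamma>1$, some law of $(Z,U)$ makes the $\Gamma$ model exact.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Since $M_0$ is safe and is not a split design, part (b) contains the exclusion principle of \citet{heng2019}. It needs no smoothness, allows any interaction of dose, covariates and confounder, and allows $U$ of any dimension. Their theorem and Theorem 3.1 of \citet{heng2024} concern all pairs of doses, whereas a design uses only some. This is why the median split can be an exception without contradicting either result.
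\end{Remark}

\section{Discussion: implications and limitations}

For a valid IV, the square law describes particular tests rather than the information in a design. For the best test, pairing that ignores the doses already has half the greatest possible efficiency. Discarding subjects never helps: if $q<1$, adding the density $\{1-r(z)\}\{1-r(z')\}/(1-q)$ to $M$ gives a design that retains everyone and lowers neither $\cE$ nor $\cB_\delta$.

The results suggest a simple default. Match on covariates across the conditional median dose, keep all subjects, do not otherwise use the doses to choose partners, and use the exact doses in the test. This design never loses to the unstrengthened one, has the largest compliance rate available without discarding, and is compatible with an exact $\Gamma$ model. Exactness does require that the confounder act only on which side of the median the dose falls.

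There are limits to this advice. We assume exact matching and proportional effects, and the efficiency results assume a valid IV. They do not bound what strengthening does to the power of a sensitivity analysis. The test in Theorem~\ref{thm:best}(c) shows that the bounds are attainable, but we make no claim about its power in small samples. Finally, the extreme populations used for Theorem~\ref{thm:range} have compliance that varies rapidly with the error. An investigator who can exclude them may reasonably prefer a design such as $\Mref$, although its efficiency cannot exceed twice that of the median split.

\begin{thebibliography}{99}\small

\bibitem[Angrist et~al.(1996)]{angrist1996}
Angrist, J.~D., Imbens, G.~W., and Rubin, D.~B. (1996). Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association}, 91:444--455.

\bibitem[Baiocchi et~al.(2010)]{baiocchi2010}
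Baiocchi, M., Small, D.~S., Lorch, S., and Rosenbaum, P.~R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. \emph{Journal of the American Statistical Association}, 105:1285--1296.

\bibitem[Bickel(1982)]{bickel1982}
Bickel, P.~J. (1982). On adaptive estimation. \emph{The Annals of Statistics}, 10:647--671.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, Z., Cho, M.~H., and Zhang, B. (2024). Manipulating a continuous instrumental variable in an observational study of premature babies: Algorithm, partial identification bounds, and inference under randomization and biased randomization assumptions. arXiv:2404.17734.

\bibitem[Ertefaie et~al.(2018)]{ertefaie2018}
Ertefaie, A., Small, D.~S., and Rosenbaum, P.~R. (2018). Quantitative evaluation of the trade-off of strengthened instruments and sample size in observational studies. \emph{Journal of the American Statistical Association}, 113:1122--1134.

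\bibitem[Fuglede and Tops{\o}e(2004)]{fuglede2004}
Fuglede, B. and Tops{\o}e, F. (2004). Jensen--Shannon divergence and Hilbert space embedding. In \emph{Proceedings of the IEEE International Symposium on Information Theory}.

\bibitem[Hansen et~al.(2010)]{hansen2010}
Hansen, C., McDonald, J.~B., and Newey, W.~K. (2010). Instrumental variables estimation with flexible distributions. \emph{Journal of Business \& Economic Statistics}, 28:13--25.

\bibitem[Harshaw et~al.(2024)]{harshaw2024}
Harshaw, C., S\"avje, F., Spielman, D.~A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association}, 119:2934--2946.

\bibitem[Heng et~al.(2024)]{heng2024}
Heng, S., Chiu, E.~K., and Kang, H. (2024). Towards robust matched observational studies with general treatment types: Consistency, efficiency, and adaptivity. arXiv:2403.14152.

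\bibitem[Heng et~al.(2019)]{heng2019}
Heng, S., Zhang, B., Han, X., Lorch, S.~A., and Small, D.~S. (2019). Re-evaluating strengthened-IV designs: Asymptotic efficiency, bias formula, and the validity and power of sensitivity analyses. arXiv:1911.09171.

\bibitem[Heng et~al.(2023)]{heng2023}
Heng, S., Zhang, B., Han, X., Lorch, S.~A., and Small, D.~S. (2023). Instrumental variables: To strengthen or not to strengthen? \emph{Journal of the Royal Statistical Society, Series A}, 186:852--873.

\bibitem[Hyv\"arinen(2005)]{hyvarinen2005}
Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6:695--709.

\bibitem[Kallus(2018)]{kallus2018}
Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{Journal of the Royal Statistical Society, Series B}, 80:85--112.

\bibitem[Le~Cam and Yang(1988)]{lecam1988}
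Le~Cam, L. and Yang, G.~L. (1988). On the preservation of local asymptotic normality under information loss. \emph{The Annals of Statistics}, 16:483--520.

\bibitem[Lehmann et~al.(2017)]{lehmann2017}
Lehmann, D., Li, Y., Saran, R., and Li, Y. (2017). Strengthening instrumental variables through weighting. \emph{Statistics in Biosciences}, 9:320--338.

\bibitem[Lehmann and Stein(1949)]{lehmann1949}
Lehmann, E.~L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{The Annals of Mathematical Statistics}, 20:28--45.

\bibitem[Poirier(2017)]{poirier2017}
Poirier, A. (2017). Efficient estimation in models with independence restrictions. \emph{Journal of Econometrics}, 196:1--22.

\bibitem[Rosenbaum(1997)]{rosenbaum1997}
Rosenbaum, P.~R. (1997). Signed rank statistics for coherent predictions. \emph{Biometrics}, 53:556--566.

\bibitem[Rosenbaum(2002)]{rosenbaum2002}
Rosenbaum, P.~R. (2002). \emph{Observational Studies}. Springer.

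\bibitem[Small and Rosenbaum(2008)]{small2008}
Small, D.~S. and Rosenbaum, P.~R. (2008). War and wages: The strength of instrumental variables and their sensitivity to unobserved biases. \emph{Journal of the American Statistical Association}, 103:924--933.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vovk and Wang(2024)]{vovk2024}
Vovk, V. and Wang, R. (2024). Nonparametric e-tests of symmetry. \emph{The New England Journal of Statistics in Data Science}.

\bibitem[Wu(1981)]{wu1981}
Wu, C.-F. (1981). On the robustness and efficiency of some randomized designs. \emph{The Annals of Statistics}, 9:1168--1177.

\bibitem[Zhang et~al.(2023)]{zhang2023}
Zhang, B., Mackay, E.~J., and Baiocchi, M. (2023). Statistical matching and subclassification with a continuous dose: Characterization, algorithm, and application to a health outcomes study. \emph{The Annals of Applied Statistics}, 17:454--475.

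\end{thebibliography}

\clearpage
\begin{center}{\large\bf Supplementary Material: Proofs}\end{center}

\subsection*{A.1: Preliminaries}

For one pair let $O=(X,Z_1,Z_2,W_1,W_2)$. Let $\tau$ exchange $Z_1$ and $Z_2$ and leave the other coordinates unchanged. A function $a$ is \emph{antisymmetric} if $a\circ\tau=-a$. Let $P_\delta$ be the law of $O$, and let $\bar P_\delta$ be the average of the laws of $O$ and $\tau O$. Since $M$ is symmetric, $\bar P_0=P_0$.

\begin{Lemma}\label{lem:reduce}
The power of a valid test on $I$ pairs is at most that of the most powerful level-$\alpha$ test of $\bar P_\delta^I$ against $P_\delta^I$. The same holds with all laws conditioned on the covariates and unordered doses.
\end{Lemma}

\begin{proof}
Under the alternative, the probability that $D=1$ given $(X,Z,W)=(x,z,w)$ is
\begin{equation}\label{eq:t}
t_x(z,w)=\frac{m_{x,z}(w-\delta)}{m_{x,z}(w-\delta)+\{f_x(w)-m_{x,z}(w)\}},
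\end{equation}
with $0/0=0$. The numerator is nondecreasing in $z$, and the term in braces is nonnegative and nonincreasing. So $t_x(z,w)$ is nondecreasing in $z$.

Given $O_1,\dots,O_I$, draw independent uniform variables $\zeta_{ij}$. Put $D^*_{ij}(z)=\one\{\zeta_{ij}<t_{X_i}(z,W_{ij})\}$, and apply the valid test to the treatments $D^*_{ij}(Z_{ij})$ and outcomes $W_{ij}+\beta_0D^*_{ij}(Z_{ij})$. Under $P_\delta^I$ these data have the law of the true data, so the power is unchanged.

A sample from $\bar P_\delta^I$ is obtained by drawing from $P_\delta^I$ and then applying $\tau$ to each pair with probability $1/2$. Condition on the first draw and on the $\zeta_{ij}$. Fair coins now allocate doses to subjects with fixed errors $W_{ij}$, fixed nondecreasing functions $D^*_{ij}(\cdot)$, and effect $\beta_0$. The rejection probability is therefore at most $\alpha$. No step changes the covariates or unordered doses, which gives the conditional statement.
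\end{proof}

We use three standard facts. DQM means differentiable in quadratic mean at $\delta=0$.

\begin{enumerate}
\item[(F1)] If a DQM family with score $S$ is passed through a Markov kernel that does not depend on $\delta$, the output family is DQM with score $\E_0(S\mid\text{output})$ \citep{lecam1988}.
\item[(F2)] Let $G_\delta$ be DQM with score $S$, and let $n\to\infty$ with $\sqrt n\,\delta\to h$. Then $G_\delta^n$ and $G_0^n$ are mutually contiguous, with log likelihood ratio $hn^{-1/2}\sum S_i-h^2\E_0S^2/2+o_p(1)$. For a mean-zero $A\in L^2(G_0)$, the sum $n^{-1/2}\sum A_i$ converges under $G_\delta^n$ to $\mathcal{N}(h\E_0AS,\E_0A^2)$ \citep[Theorem 7.2 and Example 6.7]{vaart1998}. Suppose that $\bar G_\delta$ is also DQM, with $\bar G_0=G_0$ and score $\bar S$. By these expansions and the Neyman--Pearson lemma, level-$\alpha$ tests of $\bar G_\delta^n$ against $G_\delta^n$ have limiting power at most $\Phi\{h\|S-\bar S\|-\Phi^{-1}(1-\alpha)\}$.
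\item[(F3)] If $\ell$ is the log likelihood ratio of a simple alternative $G$ to a simple null, then a level-$\alpha$ test has power at most $G(\ell>t)+\alpha e^t$ for every $t$.
\end{enumerate}

\subsection*{A.2: Proof of Theorem~\ref{thm:best}}

A valid test may ignore pairs, so the best power is nondecreasing in $I$. Steps 2 and 3 prove the lower bounds on $N_M$. Steps 4 and 5 construct one test that attains both.

\medskip\noindent\emph{Step 1: scores.} Let the population be regular. Given $(x,z)$, the subdensity of $W$ is $m_{x,z}(\cdot-\delta)$ on $\{D=1\}$ and $f_x-m_{x,z}$ on $\{D=0\}$. Write $\rho=\sqrt{m_{x,z}}$. The quotient $\{\rho(\cdot-\delta)-\rho\}/\delta$ converges in $L^2$ to $-\rho'$, and its norm is at most $\|\rho'\|_2$. The two subjects are conditionally independent, and each dose has density at most $1/q$. By dominated convergence, the law of $(O,D_1,D_2)$ is DQM with score $-\sum_jD_j(m'_{X,Z_j}/m_{X,Z_j})(W_j)$.

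By (F1), $P_\delta$ is DQM with score $S=s_{X,Z_1}(W_1)+s_{X,Z_2}(W_2)$, and $\bar P_\delta$ is DQM with score $(S+S\circ\tau)/2$. The difference of these scores is
\[
A=\tfrac12(S-S\circ\tau)=\tfrac12\{(s_{X,Z_1}-s_{X,Z_2})(W_1)-(s_{X,Z_1}-s_{X,Z_2})(W_2)\}.
\]
Under $P_0$, given $(X,Z_1,Z_2)$, the $W_j$ are independent with density $f_X$. Also $\int s_{x,z}f_x=-\int m'_{x,z}=0$. Hence
\begin{equation}\label{eq:sigma}
\sigma^2:=\E_0A^2=2\cE(M)/q .
\end{equation}
For antisymmetric $a\in L^2(P_0)$ we have $\E_0a=0$ and $\E_0aS=\E_0aA$.

\medskip\noindent\emph{Step 2: the lower bound in (a).} Take $h>0$ with $h^2\sigma^2<c_{\alpha,\gamma}$, and $I=\lfloor h^2/\delta^2\rfloor$. By Lemma~\ref{lem:reduce} and (F2), the best power is eventually below $\gamma$. Since $I=\lfloor qN/2\rfloor$, equation \eqref{eq:sigma} gives $\liminf\delta^2N_M\ge c_{\alpha,\gamma}/\cE(M)$.

\medskip\noindent\emph{Step 3: the lower bound in (b).} Let $L=dP_\delta/d\bar P_\delta\in[0,2]$. Given $(X,Z_1,Z_2)=(x,z,z')$, we have $L=2p_1/(p_1+p_2)$ with $p_1=f^\delta_{x,z}\otimes f^\delta_{x,z'}$ and $p_2=f^\delta_{x,z'}\otimes f^\delta_{x,z}$. Exchanging $w_1$ and $w_2$ exchanges $p_1$ and $p_2$. So
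\begin{equation}\label{eq:moments}
\E_\delta(\log L\mid x,z,z')=K_x(z,z'),\qquad
\E_\delta(\log^2L\mid x,z,z')\le\max_{0\le l\le2}l\log^2l\le1 .
\end{equation}
Thus $K:=\E_\delta\log L=2\cB_\delta(M)/q$. Fix $\eta>0$, take $I=\lfloor\log(1/\alpha)/(K+2\eta)\rfloor$, and use (F3) with $t=I(K+\eta)$. Both terms tend to zero. By Lemma~\ref{lem:reduce}, and letting $\eta\downarrow0$, we obtain $\liminf N_M/\log(1/\alpha)\ge1/\cB_\delta(M)$.

\medskip\noindent\emph{Step 4: a test for vanishing effects.} We use sample splitting \citep{bickel1982} and a version of score matching \citep{hyvarinen2005}. Choose a countable subset of $C_c^\infty(\mathbb{R}^{d+4})$ that is uniformly dense in the continuous functions with compact support. List the antisymmetric parts of its members as $a_1=0,a_2,\dots$. For every $\tau$-invariant law $\nu$, this list is dense among the antisymmetric functions in $L^2(\nu)$. For one pair define
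\[
\ell_l=a_l(O)^2-2\{D_1\,\partial_{w_1}a_l(O)+D_2\,\partial_{w_2}a_l(O)\}.
\]
It is bounded in absolute value by a known constant $C_l$, with $C_1=0$. Integration by parts gives $\E_0\{D_j\,\partial_{w_j}a_l(O)\}=\E_0\{s_{X,Z_j}(W_j)a_l(O)\}$. Hence, with norms in $L^2(P_0)$,
\[
\E_0\ell_l=\|a_l-A\|^2-\|A\|^2 .
\]

Let $k=\lfloor\sqrt I\rfloor$, and let $n_k$ be the largest $n\le k$ with $\sum_{l\le n}C_l^2\le\sqrt k$. Then $n_k\to\infty$. Let $\hat a$ be the $a_l$, $l\le n_k$, that minimizes the average $\bar\ell_l$ over the first $k$ pairs. Since
\[
\E_0\max_{l\le n_k}(\bar\ell_l-\E_0\ell_l)^2\le k^{-1}\sum_{l\le n_k}C_l^2\le k^{-1/2},
\]
we have $\|\hat a-A\|\to0$ in probability when $\delta=0$.

The first test compares $T=\sum_{i>k}\hat a(O_i)$ with its distribution under independent sign changes of the summands, at level $\alpha(1-1/I)$. Under $H_0$ the $W_{ij}$ are fixed, and exchanging the doses in a pair $i>k$ changes the sign of $\hat a(O_i)$. Conditioning on the first $k$ pairs shows that the test is valid.

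When $\delta=0$, conditioning on those pairs also shows that $I^{-1/2}\sum_{i>k}(\hat a-A)(O_i)$ and $I^{-1}\sum_{i>k}(\hat a-A)^2(O_i)$ are $o_p(1)$. By the first statement, $T/\sqrt I=I^{-1/2}\sum_{i\le I}A(O_i)+o_p(1)$. By the second, the sign-change distribution has the same limit as it would with $A$ in place of $\hat a$. That limit is $\mathcal{N}(0,\sigma^2)$ by Lindeberg's theorem, since $I^{-1}\sum_{i>k}A(O_i)^2\to\sigma^2$ and $I^{-1}\max_iA(O_i)^2\to0$. So the critical value divided by $\sqrt I$ tends in probability to $\sigma\Phi^{-1}(1-\alpha)$. Now apply (F2) to the law of $(O,D_1,D_2)$. If $\sqrt I\delta\to h$, the power tends to $\Phi\{h\sigma-\Phi^{-1}(1-\alpha)\}$, which exceeds $\gamma$ when $h^2\sigma^2>c_{\alpha,\gamma}$.

\medskip\noindent\emph{Step 5: a test for fixed effects.} We use a mixture of likelihood ratios against symmetry \citep[cf.][]{vovk2024}. Let $b_1,b_2,\dots$ list the truncations of all $a_l$ to all intervals $[-\theta,\theta]$ with rational $\theta\in(0,1)$. These functions are antisymmetric. So
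\[
\Pi=\sum_{l\ge1}2^{-l}\prod_{i=1}^I\{1+b_l(O_i)\}
\]
has mean one under the null randomization. The second test rejects when $\Pi\ge I/\alpha$. By Markov's inequality it is valid at level $\alpha/I$.

The function $L-1$ is antisymmetric with values in $[-1,1]$, and $1+\theta(L-1)\ge\theta L$. We can approximate $\theta(L-1)$ in $L^2(\bar P_\delta)$ by functions $b_l$ with values in $[-\theta,\theta]$. On that interval $\log(1+\cdot)$ is Lipschitz, and $P_\delta\le2\bar P_\delta$. Hence $\sup_l\E_\delta\log(1+b_l)\ge K+\log\theta$ for every such $\theta$. Given $0<\eta<K/2$, choose $l$ with $\E_\delta\log(1+b_l)>K-\eta$, and take $I=\lceil\log(1/\alpha)/(K-2\eta)\rceil$. By the law of large numbers, the power tends to one as $\alpha\downarrow0$.

The test that rejects when either test rejects is valid at level $\alpha$ and matches both lower bounds. This proves (a), (b) and (c). \qed

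\subsection*{A.3: Proof of Proposition~\ref{prop:rank}}

Let $d_{Tj}\ge d_{Cj}$ be the treatments of subject $j$ at the higher and lower dose. Then $Y=\epsilon_1-\epsilon_2+\delta(d_{T1}-d_{C2})$. Its density $v^\delta$ is a sum of translates of the $v_\kappa$ by at most $\delta$, so $v^\delta\to v$ in $L^1$ and in $L^2$. Let $V_\delta$ be the distribution function of $|Y|$, and let $\eta_i=\E\{\sgn(Y_i)\mid|Y_i|\}$. Since $v$ is even,
\[
\E|\eta_i|=\int_0^\infty|v^\delta(y)-v^\delta(-y)|\,dy\to0 .
\]

Let $I\to\infty$ with $\sqrt I\delta\to h\in[0,\infty)$, and write $\varphi_i$ for the score of pair $i$. Given all the $|Y_i|$, the sum $\sum\{\sgn(Y_i)-\eta_i\}\varphi_i$ has independent, bounded, centered terms and variance $I+o_p(I)$. Divided by $\sqrt I$, it converges to $\mathcal{N}(0,1)$. Next, $\varphi$ is Lipschitz, so $\max_i|\varphi_i-\varphi\{V_\delta(|Y_i|)\}|=O_p(I^{-1/2})$ by the Kolmogorov bound. Together with $\E\eta_i^2\le\E|\eta_i|\to0$ and Chebyshev's inequality, this gives
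\[
\sum_i\eta_i\varphi_i=I\,\E\psi_\delta(Y)+o_p(\sqrt I),\qquad\psi_\delta(y)=\sgn(y)\,\varphi\{V_\delta(|y|)\}.
\]

By exchangeability, $Y^\circ=\epsilon_1-\epsilon_2+\delta(d_{C1}-d_{C2})$ is symmetric about zero, so $\E\psi_\delta(Y^\circ)=0$. Also $Y=Y^\circ+\delta$ if subject 1 is a complier, and $Y=Y^\circ$ otherwise. Therefore
\[
\E\psi_\delta(Y)=\iota\,\E\{\psi_\delta(Y^\circ+\delta)-\psi_\delta(Y^\circ)\mid\text{subject 1 is a complier}\}.
\]
The function $\psi_\delta$ is $\varphi(0)\sgn(y)$ plus an absolutely continuous function. The derivative of the latter is $\varphi'\{V_\delta(|y|)\}\{v^\delta(y)+v^\delta(-y)\}$, which converges in $L^2$ to $2\varphi'\{V(|y|)\}v(y)$. Averages of translates of $v_\kappa$ by at most $\delta$ converge to $v_\kappa$ in $L^2$, and also at zero if $v_\kappa$ is continuous there. Hence $\E\psi_\delta(Y)/\delta\to\iota e_\varphi$.

The null distribution of $T/\sqrt I$ tends to $\mathcal{N}(0,1)$, so the power tends to $\Phi\{h\iota e_\varphi-\Phi^{-1}(1-\alpha)\}$. If instead $I$ stays bounded as $\delta\downarrow0$, the limiting power is at most $\alpha$, because $v^\delta\to v$ in $L^1$. The first statement gives $\limsup\delta^2I_\delta\le c_{\alpha,\gamma}/(\iota e_\varphi)^2$. The two statements applied to subsequences of $I_\delta$ give the matching lower bound. \qed

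\subsection*{A.4: Proof of Lemma~\ref{lem:hilbert}}

We start from the spectral representation of \citet{fuglede2004}:
\begin{equation}\label{eq:spectral}
j(a,b)=\int_{\mathbb{R}}\big|a^{1/2+it}-b^{1/2+it}\big|^2\omega(t)\,dt,\qquad\omega(t)=\frac{1}{2(1+4t^2)\cosh\pi t},
\end{equation}
where $0^{1/2+it}=0$. Here is a verification. By homogeneity and continuity we may take $a=e^y$ and $b=e^{-y}$. The left side is $y\sinh y-\cosh y\log\cosh y$, and the right side is $\int(2\cosh y-2\cos2ty)\,\omega(t)\,dt$. Since $\int\cos(2ty)/\cosh(\pi t)\,dt=1/\cosh y$, both sides solve $F''-F=1/\cosh y$ with $F(0)=F'(0)=0$. So they are equal.

Fix $x$ and $t$, and let $u_z=(f^\delta_{x,z})^{1/2+it}$. This is a unit vector in complex $L^2(\mathbb{R})$. Expanding both norms gives
\[
\|u_z\otimes u_{z'}-u_{z'}\otimes u_z\|^2=2-2|\langle u_z,u_{z'}\rangle|^2=\|u_z\otimes\bar u_z-u_{z'}\otimes\bar u_{z'}\|^2 .
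\]
Integrate against $\omega(t)\,dt$. By \eqref{eq:spectral} and Tonelli's theorem,
\begin{equation}\label{eq:embed}
K_x(z,z')=\|\Psi_{x,z}-\Psi_{x,z'}\|^2,\qquad
\Psi_{x,z}(w,w',t)=f^\delta_{x,z}(w)^{1/2+it}f^\delta_{x,z}(w')^{1/2-it},
\end{equation}
where the norm is that of $L^2(dw\,dw'\,\omega(t)dt)$ and $\|\Psi_{x,z}\|^2=\int\omega<\infty$.

Now treat $x$ as a further coordinate, integrated against the law of $X$. Then $z\mapsto\Psi_{\cdot,z}/\sqrt2$ is a bounded measurable map into a separable Hilbert space, which we regard as real. Let $g_k(z)$ be its coordinates in an orthonormal basis. Parseval's identity gives $\cB_\delta(M)=\sum_kQ_M(g_k)$. For $\cE$, use the map $z\mapsto s_{\cdot,z}/2$ into the $L^2$ space of the law of $(X,\epsilon)$. It is square integrable in $z$, because $(m')^2/f\le4\{(\sqrt m)'\}^2$. \qed

\subsection*{A.5: Proof of Theorem~\ref{thm:two}}

(a) Let $\bar g=\int g$. Since $r\le1$,
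\[
Q_M(g)\le2\int\big[\{g(z)-\bar g\}^2+\{g(z')-\bar g\}^2\big]dM\le4\int(g-\bar g)^2=2Q_{M_0}(g).
\]
Lemma~\ref{lem:hilbert} gives both inequalities. Equality holds in the display for $M=\Mref$ and $g(z)=z$. Sharpness then follows from Theorem~\ref{thm:range}, whose proof does not use the present theorem.

(b) A procedure may ignore subjects, so the best power is nondecreasing in $N$. Label the members of each pair at random. Given all covariates and doses, their $(\epsilon,D(\cdot))$ are independent and identically distributed within the pair. So an algorithm followed by a valid test has level $\alpha$ in every population. For $\delta\downarrow0$ it therefore suffices to prove the last assertion.

Consider the null population with the same law of $X$, error density $\int_0^1f^\delta_{x,z}\,dz$, and treatments $D^*(z)=\one\{\zeta<t_X(z,\epsilon)\}$. Here $\zeta$ is an independent uniform variable and $t_x$ is given by \eqref{eq:t}. The law of $D$ given $(X,Z,W)$ is the same as under the alternative, so we need only compare the laws of $(X,Z,W)$. As in Step 1 of A.2, the alternative is DQM with score $s_{X,Z}(W)$. The null law results from replacing $Z$ by an independent uniform variable. By (F1) its score is $\int_0^1s_{X,z}(W)\,dz$. The squared distance between the scores is $2\cE(M_0)$. By (F2), $\liminf\delta^2N_*\ge c_{\alpha,\gamma}/\{2\cE(M_0)\}$.

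For $\alpha\downarrow0$, condition on the output of the algorithm and on the covariates and unordered doses of the pairs. Let $\ell=\sum_i\log L(O_i)$ and $\Psi^{\mathrm{av}}_x=\int_0^1\Psi_{x,z}\,dz$. The pairs are disjoint. By \eqref{eq:moments} and \eqref{eq:embed}, $\ell$ has conditional variance at most $N$ and conditional mean
\[
\sum_i\|\Psi_{X_i,Z_{i1}}-\Psi_{X_i,Z_{i2}}\|^2\le2\sum_{n=1}^N\|\Psi_{X_n,Z_n}-\Psi^{\mathrm{av}}_{X_n}\|^2=2N\cB_\delta(M_0)+o_p(N).
\]
The sum on the right runs over all subjects and does not depend on the algorithm. By Lemma~\ref{lem:reduce} and (F3), for each $\eta>0$ the power is at most $o(1)+\alpha\exp[N\{2\cB_\delta(M_0)+\eta\}]$, uniformly over procedures. Hence $\liminf N_*/\log(1/\alpha)\ge1/\{2\cB_\delta(M_0)\}$. Theorem~\ref{thm:best} completes the proof in both limits. \qed

\subsection*{A.6: Proof of Theorem~\ref{thm:range}}

The function $g_0(z)=z$ has $Q_{M_1}(g_0)>0$. If some $g$ has $Q_{M_1}(g)=0<Q_{M_2}(g)$, then $g+tg_0$ with $t\to0$ shows that $\lambda_+=\infty$. Thus $Q_{M_2}\ge\lambda_-Q_{M_1}$ on all of $L^2$, and $Q_{M_2}\le\lambda_+Q_{M_1}$ on all of $L^2$ when $\lambda_+<\infty$. By Lemma~\ref{lem:hilbert}, both efficiency ratios lie in $[\lambda_-,\lambda_+]$.

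Each $Q_M$ is continuous on $L^2$. For sharpness it therefore suffices to approach $Q_{M_2}(g)/Q_{M_1}(g)$ for $g\in C_c^\infty(0,1)$ with $Q_{M_1}(g)>0$. On the support of $g$, the functions $\mu$, $1-\mu$ and $\mu'$ are bounded away from zero. Choose $\eta>0$ so small that the same holds for $\mu+\eta ug$, uniformly in $|u|\le1$. Let $\epsilon$ be standard normal, let $\zeta$ be an independent uniform variable, and put
\[
D(z)=\one\{\zeta<\mu(z)+\eta g(z)\sin(k\epsilon)\}.
\]
This is a regular population, and $P\{D(z)=1\}=\mu(z)$. Differentiation gives
\[
s_z(e)=\mu(z)e+\eta g(z)\{e\sin(ke)-k\cos(ke)\}.
\]
As $k\to\infty$, $\E\cos^2(k\epsilon)\to1/2$. So $k^{-2}\cE(M)\to\eta^2Q_M(g)/8$ for every $M$, which proves the claim for $\cE$.

We next show that, in any regular population,
\begin{equation}\label{eq:local}
\cB_\delta(M)/\delta^2\to\cE(M)/2\qquad(\delta\downarrow0).
\end{equation}
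We can write $j(a,b)=\frac12(\sqrt a-\sqrt b)^2\chi(a/b)$, where $\chi$ is bounded and continuous on $[0,\infty]$ and $\chi(1)=1$. Let $p_\delta$ be the density of $P_\delta$ with respect to the product of the law of $X$, $M/q$, and Lebesgue measure. By Step 1 of A.2, $(\sqrt{p_\delta}-\sqrt{p_\delta\circ\tau})/\delta\to A\sqrt{p_0}$ in $L^2$, and $p_\delta/(p_\delta\circ\tau)\to1$ in $P_0$-probability. Hence
\[
\frac{2\cB_\delta(M)}{q\delta^2}=\frac1{\delta^2}\int j(p_\delta,p_\delta\circ\tau)\to\frac{\sigma^2}2 ,
\]
and \eqref{eq:sigma} gives \eqref{eq:local}. Finally, multiplying the errors by $c$ changes $\cB_\delta$ into $\cB_{\delta/c}$, and preserves normality and $\mu$. Letting $c\to\infty$ and then $k\to\infty$ proves the claim for each fixed $\delta$. \qed

\subsection*{A.7: Proof of Theorem~\ref{thm:safe}}

(a) By Theorem~\ref{thm:range}, each of (i) and (ii) is equivalent to $Q_M\ge Q_{M_0}$ on $L^2$. Suppose that this holds. For an interval $B$,
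\[
2\int_Br\ \ge\ Q_M(\one_B)\ \ge\ 2|B|-2|B|^2 ,
\]
so $\int_B(1-r)\le|B|^2$. Summing over $n$ equal intervals gives $\int(1-r)\le1/n$ for all $n$. Thus $r=1$ almost everywhere.

Define a bounded self-adjoint operator $H$ on $L^2(0,1)$ by
\[
\langle Hg_1,g_2\rangle=\int g_1\int g_2-\int g_1(z)g_2(z')\,dM .
\]
Since $r=1$, we have $H1=0$ and $Q_M(g)-Q_{M_0}(g)=2\langle Hg,g\rangle$. So $H$ is positive semidefinite. Its compression to the span of the indicators of the dyadic intervals $B$ of length $2^{-n}$ has trace
\[
\sum_B\frac{|B|^2-M(B\times B)}{|B|}\le1 .
\]
These spaces increase and their union is dense, so $H$ has trace at most one. Its spectral decomposition is therefore $H=\sum_k\lambda_ke_k\otimes e_k$ with $\lambda_k>0$ and $\sum_k\lambda_k\le1$. The $e_k$ have mean zero because $H1=0$. The measure $M$ and the density \eqref{eq:safe} agree on rectangles, which gives (iii). Conversely, (iii) implies $r=1$ and $Q_M(g)-Q_{M_0}(g)=2\sum_k\lambda_k\langle e_k,g\rangle^2\ge0$.

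(b) We have shown that $q=1$. Suppose that $M\{|z-z'|<\Lambda\}=0$. Divide $(0,1)$ into consecutive intervals $B_1,\dots,B_n$ of length $1/n<\Lambda/2$. Then $\langle H\one_{B_i},\one_{B_l}\rangle=n^{-2}$ whenever $|i-l|\le1$. So the quadratic form of $H$ vanishes at $\one_{B_i}-\one_{B_{i+1}}$, and positive semidefiniteness gives $H\one_{B_i}=H\one_{B_{i+1}}$. These $n$ equal vectors sum to $H1=0$, so each is zero. This contradicts $\langle H\one_{B_1},\one_{B_1}\rangle=n^{-2}$.

For (c), and again in A.8, we need the following consequence of (a).

\begin{Lemma}\label{lem:rigid}
Let $M$ be safe. If a nonzero $g\in L^2(0,1)$ satisfies $g(z)=-g(z')$ for $M$-almost all $(z,z')$, then $M=M_S$ with $S=\{g>0\}$.
\end{Lemma}

\begin{proof}
Scale $g$ to have norm one. Both marginals of $M$ are uniform, so $\int g=0$ and $\sum_k\lambda_k\langle e_k,g\rangle^2=\langle Hg,g\rangle=1$. Since $\sum_k\lambda_k\le1$, this forces $H=g\otimes g$. The density $1-g(z)g(z')$ is nonnegative, so $\{g>1\}$ and $\{g<-1\}$ are null sets. As $g$ has norm one and mean zero, it equals $g_S$ with $|S|=1/2$.
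\end{proof}

(c) The density of $\Mmed$ has the form \eqref{eq:safe}, so $\Mmed$ is safe. Let $g(z)=\sgn(z-1/2)$. If $\cE(M)\ge\cE(\Mmed)$ in every regular population, then $M$ is safe, and Theorem~\ref{thm:range} gives $Q_M(g)\ge Q_{\Mmed}(g)=4$. Hence $g(z)=-g(z')$ almost everywhere for $M$, and $M=\Mmed$ by Lemma~\ref{lem:rigid}. Next, if $q=1$, the triangle inequality gives
\[
\int|\mu(z)-\mu(z')|\,dM\le2\int_0^1|\mu(z)-\mu(1/2)|\,dz .
\]
For strictly increasing $\mu$, equality holds exactly when almost all pairs straddle $1/2$. This is true of $\Mmed$ and, by Lemma~\ref{lem:rigid}, of no other safe design.

(d) Let $w$ range over the $2^n$ Walsh functions that are constant on dyadic intervals of length $2^{-n}$. They take values $\pm1$, and all but the constant one have mean zero. By orthogonality, $\sum_w\{w(z)-w(z')\}^2\le2^{n+1}$. So some nonconstant $w$ has $Q_M(w)\le2^{n+1}/(2^n-1)$. The split design $M'$ with $S=\{w=1\}$ has $Q_{M'}(w)=4$. By Theorem~\ref{thm:range}, the infimum in (d) is at most $2^{n-1}/(2^n-1)$, which tends to $1/2$. For a safe design, Theorem~\ref{thm:two}(a) gives $\cE(M)\ge\cE(M_0)\ge\frac12\sup_{M'}\cE(M')$. \qed

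\subsection*{A.8: Proof of Theorem~\ref{thm:exclusion}}

(a) The log odds of \eqref{eq:assign} are $h(z)-h(z')$ with $h=\log\{\xi(\cdot\mid u)/\xi(\cdot\mid u')\}$. If $Z$ depends on $U$, two of the conditional densities differ on a set of positive measure. Both integrate to one, so their log ratio is not almost everywhere constant. This proves necessity.

Conversely, given $h$ and $\Gamma>1$, let $Z$ be uniform, and let $U$ given $Z=z$ have density proportional to $\Gamma^{uh(z)}$ on $(0,1)$. Then $Z$ and $U$ are dependent. For each $u\in(0,1)$ this density is positive and bounded in $z$. Bayes' rule therefore gives $\xi(z\mid u)=a(u)b(z)\Gamma^{uh(z)}$ with positive $a$ and $b$. The log odds of \eqref{eq:assign} are
\begin{equation}\label{eq:odds}
(u-u')\{h(z)-h(z')\}\log\Gamma ,
\end{equation}
which is constant $M$-almost everywhere on $\{z>z'\}$.

(b) Let $M$ be safe, and let $h$ be as in (a), with constant difference $c$. If $c=0$, then $Q_{M_0}(\arctan h)\le Q_M(\arctan h)=0$. So $h$ is almost everywhere constant, a contradiction. We may thus rescale $h$ so that $c=1$. Both $\cos(\pi h)$ and $\sin(\pi h)$ then change sign across almost every pair, and at least one of them is nonzero in $L^2$. By Lemma~\ref{lem:rigid}, $M=M_S$ for some $S$.

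It follows that $h(z)-h(y)=\sgn(z-y)$ for Lebesgue-almost all $(z,y)\in S\times S^c$. Hence, for almost all $z_1,z_2\in S$ and $y_1,y_2\in S^c$,
\[
\sgn(z_1-y_1)+\sgn(z_2-y_2)=\sgn(z_1-y_2)+\sgn(z_2-y_1).
\]
This identity fails when $z_1<y_1<z_2<y_2$ and when $y_1<z_1<y_2<z_2$. Suppose that neither $S$ nor $S^c$ is an interval up to a null set. Then there are Lebesgue density points of $S,S^c,S$ in increasing order, and also of $S^c,S,S^c$. Among these points, four alternate between the two sets. Their small neighborhoods give a set of positive measure on which the identity fails. So $S$ or $S^c$ is an interval, and $M_S=M_{S^c}$.

Conversely, let $S$ be an interval of length $1/2$. Put $h=-1$ to the left of $S$, $h=0$ on $S$, and $h=1$ to the right. Then $h(z)-h(z')=1$ for $M_S$-almost all $z>z'$. By \eqref{eq:odds}, the probability \eqref{eq:assign} equals $\Gamma^u/(\Gamma^u+\Gamma^{u'})$. \qed

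\end{document}
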